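# Sharp Budgets for Sequential Selection against an Adaptive Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player tries $K$ strategies against an opponent that learns from every game, and must then name one whose chance of winning the next game still meets a target. Lyu and Xu determined the necessary amount of practice up to logarithmic factors and asked whether those factors are needed. We answer this question. Both can be removed from the budget, even when the initial margin is unknown. Both are needed in the condition on how fast the opponent may learn, but only as additive terms. We also find the exact leading constant as the tolerance $\varepsilon$ tends to zero with $K\log(1/\varepsilon)=o(1/\varepsilon)$. It is governed by the record times of a likelihood ratio. For a small margin $\Delta$ above a target $q$, with $B_\Delta=q(1-q)/\Delta^2$, the minimax budget without deterioration is asymptotic to $2B_\Delta/\varepsilon$, and selection becomes possible when the lifetime of the margin passes $6B_\Delta/\varepsilon$ games.

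## 1 Introduction

An attack on a monitored AI agent, or a line of play against a learning program, can be assessed only by trying it. Every trial also helps the opponent to close the weakness under test. Lyu and Xu [1] formalized this situation. After $n$ practice games, strategy $j$ has a *value* $V_n(j)$, its probability of winning the next game. The player stops at a time $\tau$ and selects a strategy $\hat J$ or abstains ($\hat J=\varnothing$).

Two classes of opponents matter. In $\mathcal E_q$, a value that has fallen below the target $q$ cannot rise above it while the strategy stays in use. In the subclass $\mathcal E_q(\Delta,\lambda,\mathcal G)$, some strategy starts at $q+\Delta$ or higher, and a game lowers values by at most $\lambda$, only within a group of at most $K_{\max}$ strategies.

**Definition 1.1 (Validity and success [1]).** A procedure is *valid* if
$$\mathbb P_\nu\{\tau<\infty,\ \hat J\ne\varnothing,\ V_\tau(\hat J)<q\}\le\varepsilon\qquad\text{for all }\nu\in\mathcal E_q .$$
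It is *$(N,\varepsilon)$-successful* on a class if $\mathbb P_\nu\{\tau\le N,\ \hat J\ne\varnothing,\ V_\tau(\hat J)\ge q\}\ge1-\varepsilon$ for all $\nu$ in that class.

Write $B_\Delta=q(1-q)/\Delta^2$ and $L=\log(1/\varepsilon)$. The main theorem of Lyu and Xu [1, Theorem 4.1] gives a valid procedure that succeeds on $\mathcal E_q(\Delta,\lambda,\mathcal G)$, without knowing $\Delta$, $\lambda$ or $\mathcal G$, if
$$N\gtrsim B_\Delta\Big(K\Lambda+\frac1\varepsilon\Big),\qquad \frac\Delta\lambda\gtrsim B_\Delta\Big(K_{\max}\Lambda+\frac1\varepsilon\Big),\qquad \Lambda=L+\log K+\log\log B_\Delta. \tag{1.1}$$
Their lower bound has $L$ in place of $\Lambda$, and they single out this gap as their main open quantitative problem. The constant is also open. For $K=1$, their bounds on the coefficient of $B_\Delta/\varepsilon$ in the budget are $1/16$ and $65$. We therefore ask:

> **(Q)** *Which logarithmic terms in (1.1) are unavoidable, and what exactly does verification cost?*

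### 1.1 Main results and ideas

We begin with the logarithmic terms. Our procedure, *Cascade-then-Record*, uses the same information as the one in [1]. It is valid, and it succeeds if
$$N\gtrsim B_\Delta\Big(KL+\frac1\varepsilon\Big),\qquad \frac\Delta\lambda\gtrsim B_\Delta\Big(K_{\max}L+\frac1\varepsilon+\log K+\log\log B_\Delta\Big) \tag{1.2}$$
(Corollary 4.2). The budget now matches the lower bound of [1]. By Theorem 4.3, the remaining $\log K$ is necessary even when $\Delta$ is known, and the remaining $\log\log B_\Delta$ is necessary when it is not.

The exact constant involves the *record rate*
$$\rho(d)=\exp\Big(-\sum_{n\ge1}\frac{1-\mathrm{TV}\big(\mathrm{Bin}(n,q+d),\mathrm{Bin}(n,q)\big)}{n}\Big), \tag{1.3}$$
where TV is total variation distance and $\rho(d)=0$ for $d\le0$. Suppose that $\varepsilon\to0$ and $KL=o(1/\varepsilon)$. We show that selection is possible above, and impossible below, the threshold $\lambda^{-1}\int_0^\Delta\rho=1/\varepsilon$. Above it, the minimax budget $N^\star$ satisfies
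$$\int_0^{N^\star}\rho(\Delta-\lambda t)\,dt=\frac{1+o(1)}{\varepsilon} \tag{1.4}$$
(Corollary 4.4). A single nonasymptotic statement, Theorem 4.1, gives the upper bounds in both (1.2) and (1.4).

The proofs rest on three ideas.

1. The verifier selects only when a likelihood ratio sets a record. At each record it spends selection probability equal to $\varepsilon$ times the chance, at value $q$, that this record is the last one. There is at most one last record, which gives validity.
2. The lower bound uses an opponent that lowers the value at a randomly chosen record.
3. Each screen is a cascade of ever longer tests with slowly decreasing thresholds. Whatever its value, a strategy is very unlikely to pass one test and fail the next. Hence nearly all rejected strategies cost only the shortest test.

### 1.2 Related work

- **Selection against an adaptive opponent.** The closest work is [1], and we know of no later improvement of its bounds. We take from it the model, the division into screening and verification, the private uniform threshold, and the use of opponents that lower the value at a stopping time. Randomized timing appears earlier in selective prediction [2].

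- **Pure exploration with fixed means.** Median elimination [3] removes a factor $\log K$ from the cost of finding a good arm. Tests of geometrically growing length are used in streaming algorithms [4, 5], and our cascade adapts this device to drifting values. Farrell [6] showed that an unknown gap costs an iterated logarithm. Chen and Li [7] reproved this by comparing events across scales, an approach we follow in Theorem 4.3(b). They also showed that the cost can be additive. Recent bounds for finding one arm above a threshold are in [8]. In all these works, sampling an arm leaves its mean unchanged.

- **Fluctuation theory.** The series (1.3) is classical. It is one of Lorden's $\mathcal L$-numbers [9], and its ratio to the Kullback–Leibler divergence is the overshoot correction of sequential analysis [10]. Baron and Malov [11] study exponential moments of the CUSUM process, which are closely related to Lemma B.1. Integrating over the passage times of an increasing process, as in Appendix B.1, is a standard martingale device [12].

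**Notation.** We write $v=q(1-q)$, $B_d=v/d^2$ and $\bar\Delta=(1-q)/8$. As in [1], we assume throughout that $1/2<q<1$, $0<\varepsilon\le1/16$, $0<\Delta\le\bar\Delta$ and $\lambda\ge0$, with $\Delta/0=\infty$. Note that $B_d>64$ for $0<d\le\bar\Delta$. The Bernoulli divergence is $\mathrm{kl}$. Under $\mathbb P_p$, the variables $Y_1,Y_2,\dots$ are independent Bernoulli$(p)$. The constants $C,C_0,C_1$, and those hidden in $\gtrsim$, are universal.

**Organization.** Section 2 recalls the model, Section 3 treats verification, and Section 4 states the main results. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 The experiment

In game $n$ the player uses a strategy $A_n\in[K]$ and receives an observation $O_n$, which records $A_n$ and an outcome $Z_n\in\{0,1\}$. An *environment* $\nu$ specifies the law of $O_{n+1}$ given $O_1,\dots,O_n$ and $A_{n+1}=j$. The value $V_n(j)$ is the probability of $Z_{n+1}=1$ under this law. The player's decisions may depend on past observations and on a private random seed.

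Our upper bounds hold for every observation space. The lower bounds concern the *bandit game*, where $O_n=(A_n,Z_n)$ and any history-dependent win probabilities are allowed. This is the two-round game used for the lower bounds in [1].

### 2.2 Classes of environments

The following conditions from [1] are required almost surely under every procedure.

**Assumption 2.1 (Persistence).** If $V_n(j)<q$ and $A_{n+1}=\dots=A_{n+k}=j$, then $V_{n+k}(j)\le q$.

Let $\mathcal G$ be a partition of $[K]$, let $G(j)$ be the group containing $j$, and let $K_{\max}$ be the largest group size.

**Assumption 2.2 (Margin and rate).**
(a) $\max_jV_0(j)\ge q+\Delta$.
(b) $V_n(j)\ge V_{n-1}(j)-\lambda\mathbf 1\{A_n\in G(j)\}$ for all $n$ and $j$.

Assumption 2.1 defines $\mathcal E_q$, and the two together define $\mathcal E_q(\Delta,\lambda,\mathcal G)$.

### 2.3 The minimax budget

Let $N^\star$ be the least $N$ for which, in the bandit game, some valid procedure is $(N,\varepsilon)$-successful on $\mathcal E_q(\Delta,\lambda,\mathcal G)$. The procedure may know all the parameters, and $N^\star=\infty$ if no $N$ works. The only result of [1] that we use is its Theorem 4.2:
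$$N^\star\ge\frac{B_\Delta}{32}\Big(KL+\frac1\varepsilon\Big),\qquad\text{and}\quad N^\star=\infty\ \text{ if }\ \frac\Delta\lambda<\frac{B_\Delta}{32}\Big(K_{\max}L+\frac1\varepsilon\Big). \tag{2.1}$$

## 3 Single-strategy verification

### 3.1 The record rate

For $0<d\le\bar\Delta$, let $g_d(y)=1+d(y-q)/v$ be the likelihood ratio of Bernoulli$(q+d)$ to Bernoulli$(q)$. An *excursion with tilt $d$* is a sequence of games that ends as soon as the product of their factors $g_d$ exceeds one. Its length is
$$T_d=\inf\{n\ge1:\ g_d(Y_1)\cdots g_d(Y_n)>1\}.$$
Define
$$\gamma(d)=\mathbb P_q(T_d=\infty),\qquad \mu(d)=\mathbb E_{q+d}T_d .$$

**Lemma 3.1.** Let $0<d\le\bar\Delta$. Then $\rho(d)=\gamma(d)/\mu(d)$, and the following hold.

(a) $\displaystyle \frac4{9B_d}\le\frac q{q+d}\,\mathrm{kl}(q+d,q)\le\rho(d)\le\mathrm{kl}(q+d,q)\le\frac4{7B_d}$.

(b) $\rho$ is nondecreasing, and $\rho(a-ud)\ge\rho(a)-5u/B_d$ for all $a\le d$ and $u\ge0$.

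(c) $\displaystyle \mathbb E_{q+d}\,e^{\theta T_d}\le1+\frac{\theta\mu(d)}{1-9B_d\theta}$ for $0\le\theta<1/(9B_d)$.

We measure the evidence available in $n$ games by
$$I_{d,\lambda}(n)=\int_0^n\rho(d-\lambda t)\,dt,$$
with $I_{d,\lambda}(n)=0$ for $n<0$. If $0\le t\le n\le d/\lambda$, then $d-\lambda t\ge d(1-t/n)$. Part (a) therefore gives, for $n\ge0$,
$$\frac{\min\{n,d/\lambda\}}{7B_d}\le I_{d,\lambda}(n)\le\frac{\min\{n,d/\lambda\}}{B_d}. \tag{3.1}$$

### 3.2 The Record verification rule

Fix an accuracy $\eta\in(0,10^{-3}]$ and put $m(d)=\lceil72B_dL/\eta^2\rceil$.

> **Algorithm 1: Record.** *Input:* a candidate $j$, a scale $d\in(0,\bar\Delta]$, and $\eta$.
>
> Draw a fresh private $U\sim\mathrm{Unif}[0,1]$ and set $S_0=0$. Divide the games played below into consecutive blocks of length $m(d)$, regardless of where excursions end. For $i=1,2,\dots$:
>
> 1. If no block is complete, set $\delta_i=\eta d$. Otherwise let $\bar Y$ be the mean of the last complete block, and let $\delta_i$ be the point of $[\eta d,d]$ nearest to $\bar Y-q-2\eta d$.
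> 2. Set $S_i=S_{i-1}+\varepsilon\gamma(\delta_i)$. If $S_i\ge U$, stop and select $j$.
> 3. Play $j$ for one excursion with tilt $\delta_i$.

At value $q+\delta$, an excursion with tilt $\delta$ adds $\varepsilon\gamma(\delta)$ to $S$ and takes $\mu(\delta)$ games on average. Thus $S$ grows by $\varepsilon\rho(\delta)$ per game. Step 1 keeps the tilt just below the current margin, without knowledge of $\lambda$.

**Theorem 3.2 (One candidate).** Start Algorithm 1 at a stopping time $\tau_0$ of the observations, with $j$, $d$ and a number $n$ determined by then. The following hold conditionally on the history at $\tau_0$.

(a) In every environment of $\mathcal E_q$, the probability of selecting $j$ at a value below $q$ is at most $\varepsilon$.

(b) Suppose that Assumption 2.2(b) holds, that $V_{\tau_0}(j)\ge q+d$ and $3\lambda m(d)\le\eta d$, and that
$$I_{d,\lambda}(n)\ge\frac{1+200\eta}\varepsilon+\frac{200L}{\eta^2}. \tag{3.2}$$
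Then, with probability at least $1-\varepsilon/2$, the rule selects $j$ within $n$ games at a value above $q$.

Lemma 3.1 is proved in Appendix A.1 and Theorem 3.2 in Appendix A.3.

## 4 Adaptive selection for multiple strategies

### 4.1 The Cascade-then-Record procedure

Let $k(d)=\lfloor\log_2(\bar\Delta/d)\rfloor$ be the dyadic scale of a margin $d$. The procedure takes weights $w_0,w_1,\ldots\ge0$ on these scales, with $0<\sum_kw_k\le1$. A player who knows $\Delta$ puts all the weight on $k(\Delta)$, and one who does not spreads it out. Define
$$\ell_k=\min_{k'\ge0}\{\log(1/w_{k'})+|k-k'|\},\qquad\text{so that}\qquad \sum_ke^{-\ell_k}\le\sum_{k'}w_{k'}\sum_ke^{-|k-k'|}\le3. \tag{4.1}$$

> **Algorithm 2: Cascade-then-Record.** *Input:* $K$, $q$, $\varepsilon$, weights $w$, and $\alpha\in(0,1]$. Put $\eta=10^{-4}\alpha$.
>
> For stages $s=0,1,\dots$:
>
> 1. Set $d_s=(1-\eta)^s\bar\Delta$ and $m_s=m(d_s)$. Let $R_s$ be the least nonnegative integer with $2^{R_s}L\ge\log(K/\eta)+\ell_{k(d_s)}$. Define thresholds by
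> $$c_{s,R_s}=q+(1+2\eta)d_s,\qquad c_{s,r-1}=c_{s,r}+2\eta d_s\big[(3/4)^r+2^{r-R_s}\big]\quad(1\le r\le R_s).$$
> 2. For $j=1,\dots,K$, run the following *cascade*. At each level $r=0,\dots,R_s$, play $j$ for $2^rm_s$ new games. If their mean is below $c_{s,r}$, reject $j$ for this stage and move on.
> 3. As soon as some $j$ passes every level, commit to it: end the search and run Algorithm 1 with input $(j,d_s,\eta)$.

Given a budget $N$, the player abstains if nothing has been selected after game $N$. This truncation affects neither validity nor $(N,\varepsilon)$-success, so we analyze the procedure without it.

### 4.2 Upper bounds

**Theorem 4.1 (Search).**

(a) Algorithm 2 is valid.

(b) There is a universal constant $C$ such that Algorithm 2 is $(N,\varepsilon)$-successful on $\mathcal E_q(\Delta,\lambda,\mathcal G)$ whenever $w_{k(\Delta)}>0$ and
$$I_{\Delta,\lambda}\Big(N-\frac C{\alpha^4}B_\Delta KL\Big)\ \ge\ \frac{1+\alpha}\varepsilon+\frac C{\alpha^4}\Big(K_{\max}L+\log\frac K{w_{k(\Delta)}}\Big). \tag{4.2}$$

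The proof is in Appendix A.4. Taking $\alpha=1$ and suitable weights gives the improvement of (1.1).

**Corollary 4.2.** Let $b_k=4^kB_{\bar\Delta}$, $\alpha=1$ and
$$w_k=\frac1{4(k+1)^2}+\frac{b_k}{4N}\mathbf 1\{b_k\le N\}.$$
The resulting procedure depends only on $K,q,\varepsilon,N$. It is valid, and it is $(N,\varepsilon)$-successful on $\mathcal E_q(\Delta,\lambda,\mathcal G)$ whenever (1.2) holds with a sufficiently large universal constant.

### 4.3 Lower bounds

**Theorem 4.3 (Lower bounds).** Fix a valid procedure in the bandit game and any partition $\mathcal G$.

(a) If the procedure is $(N,\varepsilon)$-successful on $\mathcal E_q(\Delta,\lambda,\mathcal G)$, then
$$I_{\Delta,\lambda}(N)\ge\frac{1-100\,\varepsilon^{1/3}}\varepsilon .$$

(b) Let $\Delta_1,\Delta_2,\ldots\in(0,\bar\Delta]$ be a finite or infinite sequence with $\Delta_{i+1}\le\Delta_i/2$. If the procedure is $(N_i,\varepsilon)$-successful on $\mathcal E_q(\Delta_i,\lambda_i,\mathcal G)$ for every $i$, then
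$$K\sum_i\exp\Big(-\frac{5\min\{N_i,\Delta_i/\lambda_i\}}{B_{\Delta_i}}\Big)\le\varepsilon .$$

Appendices B.1 and B.2 contain the proofs. With a single margin, part (b) gives
$$\Delta/\lambda\ge\tfrac15B_\Delta\log(K/\varepsilon), \tag{4.3}$$
even when all groups are singletons. This accounts for $\log K$ in (1.2).

For the iterated logarithm, fix $K,q,\varepsilon$ and let $N\to\infty$. The number $k$ of margins $\bar\Delta,\bar\Delta/2,\dots$ that meet the budget condition in (1.2) tends to infinity. Each has $\log\log B_\Delta\le\log k+O(1)$. If one procedure succeeds at all of them, part (b) forces $\Delta/\lambda\ge\frac15B_\Delta\log k$ at one of them. So the term $\log\log B_\Delta$ in (1.2) cannot be replaced by $o(\log\log B_\Delta)$.

### 4.4 The exact budget

Write $I_\infty=I_{\Delta,\lambda}(\infty)=\lambda^{-1}\int_0^\Delta\rho$, which is infinite if $\lambda=0$.

**Corollary 4.4.**

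(a) Let $\Xi=B_\Delta(K_{\max}L+1/\varepsilon+\log K)$. If $\Delta/\lambda<\Xi/37$, then $N^\star=\infty$. If $\Delta/\lambda\ge C\,\Xi$ for a sufficiently large universal $C$, then $N^\star$ is within universal constant factors of $B_\Delta(KL+1/\varepsilon)$.

In the remaining parts $\varepsilon\to0$, and the other parameters may vary with $\varepsilon$.

(b) If $\limsup\varepsilon I_\infty<1$, then eventually $N^\star=\infty$. If $\liminf\varepsilon I_\infty>1$ and $K_{\max}L+\log K=o(1/\varepsilon)$, then eventually $N^\star<\infty$.

(c) If $\liminf\varepsilon I_\infty>1$ and $KL=o(1/\varepsilon)$, then
$$N^\star=(1+o(1))\,n_\varepsilon,\qquad\text{where } I_{\Delta,\lambda}(n_\varepsilon)=1/\varepsilon .$$
If in addition $K,q,\Delta$ are fixed, a budget $(1+o(1))n_\varepsilon$ suffices for Algorithm 2 with $\alpha=\varepsilon^{1/5}$ and $w_k=1/[(k+1)(k+2)]$, which uses none of $N,\Delta,\lambda,\mathcal G$.

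The proof is in Appendix B.3. For $\lambda=0$, part (c) reads $N^\star\sim1/(\varepsilon\rho(\Delta))$. If $\Delta/(1-q)\to0$, Lemma 3.1(a) gives $\rho(d)\sim d^2/(2v)$ uniformly over $0<d\le\Delta$. The budget at $\lambda=0$ is then asymptotic to $2B_\Delta/\varepsilon$, and the threshold in (b) is $\Delta/\lambda\sim6B_\Delta/\varepsilon$.

### 4.5 Bounded outcomes

**Proposition 4.5.** Suppose that outcomes lie in $[0,1]$ and values are conditional means. Theorems 3.2 and 4.1 and Corollary 4.2 remain true if the algorithms replace each outcome $Z_n$ by a fresh private Bernoulli$(Z_n)$ draw.

The lower bounds also apply in this setting, because binary outcomes are a special case.

## 5 Discussion

The orders of the minimax budget and of the feasibility threshold are now known throughout the parameter range of [1]. Their leading constants are known when verification dominates. We have not determined the leading constant of the budget when $KL$ is of order $1/\varepsilon$ or larger. Our constants in the search terms are large, and we make no claim that Algorithm 2 beats the procedure of [1] at practical sample sizes. The questions raised there about instance-dependent costs and recovering strategies remain open.

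## Appendix A. Proofs of the upper bounds

After game $n$, draw $W_n$ uniformly from $[0,V_{n-1}(A_n)]$ if the game was won, and uniformly from $(V_{n-1}(A_n),1]$ otherwise. Let $\mathcal H_n$ be generated by the observations and these variables up to time $n$. It does not contain $U$. Then $W_n$ is uniform on $[0,1]$ and independent of $\mathcal H_{n-1}$, and $Z_n=\mathbf 1\{W_n\le V_{n-1}(A_n)\}$.

This gives the following *comparison*. Fix a level $p$ at a stopping time. While the win probabilities stay at or above $p$, the outcomes dominate the independent Bernoulli$(p)$ variables $\mathbf 1\{W_n\le p\}$. While they stay at or below $p$, the domination is reversed. Note also that turning losses into wins can only shorten an excursion.

### A.1 Proof of Lemma 3.1

Write $p=q+d$, $B=B_d$, $T=T_d$ and $M_n=\prod_{i\le n}g_d(Y_i)$. We repeatedly use $7v/8\le u(1-u)\le v$ for $u\in[q,q+\bar\Delta]$.

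The $n$th numerator in (1.3) is
$$a_n=\mathbb E_q\min\{1,M_n\}=\mathbb P_q(M_n>1)+\mathbb P_p(M_n\le1).$$
Let $\phi=\arcsin\sqrt p-\arcsin\sqrt q=\int_q^p du/(2\sqrt{u(1-u)})\ge d/(2\sqrt v)$. Then
$$a_n\le\mathbb E_q\sqrt{M_n}=\cos^n\phi\le e^{-n\phi^2/2}\le e^{-n/(8B)}. \tag{A.1}$$

The Sparre Andersen identity [13, Section XII.7], applied to the random walk $\log M_n$, states that for $0\le z<1$ and under either law,
$$1-\mathbb E[z^T;T<\infty]=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\mathbb P(M_n>1)\Big).$$
Letting $z\uparrow1$ under $\mathbb P_q$ gives $\gamma(d)=\exp(-\sum_n\mathbb P_q(M_n>1)/n)$. Dividing by $1-z$ under $\mathbb P_p$ gives
$$\sum_{n\ge0}z^n\,\mathbb P_p(T>n)=\exp\Big(\sum_{n\ge1}\frac{z^n}n\mathbb P_p(M_n\le1)\Big). \tag{A.2}$$
By (A.1), this power series identity extends to $z<e^{1/(8B)}$. Its value at $z=1$ is $\mu(d)$. Hence $\gamma(d)/\mu(d)=\exp(-\sum_na_n/n)=\rho(d)$.

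*(a)* The overshoot $\chi=\log M_T$ lies in $(0,\log(p/q)]$. A change of measure gives $\gamma(d)=\mathbb E_p(1-e^{-\chi})$, and Wald's identity gives $\mathbb E_p\chi=\mu(d)\,\mathrm{kl}(p,q)$. The two inner inequalities follow from $(q/p)\chi\le1-e^{-\chi}\le\chi$. The outer ones follow from $q/p\ge8/9$ and
$$\mathrm{kl}(p,q)=\int_q^p\frac{p-u}{u(1-u)}\,du\in\Big[\frac1{2B},\frac4{7B}\Big].$$

*(b)* Let $X=Y_1+\dots+Y_n$. By the Neyman–Pearson lemma, $a_n$ is the minimum over $c\in\{0,\dots,n+1\}$ of the nonincreasing polynomials $f_c(d)=\mathbb P_q(X\ge c)+\mathbb P_{q+d}(X<c)$. By Cauchy–Schwarz,
$$|f_c'(d)|=\frac{|\mathrm{Cov}_p(\mathbf 1\{X<c\},X)|}{p(1-p)}\le\sqrt{\frac{8nf_c(d)}{7v}}.$$
So $a_n$ is absolutely continuous in $d$, and (A.1) gives $0\le-a_n'\le\sqrt{8n/(7v)}\,e^{-n/(16B)}$ almost everywhere. Summing over $n$, we find that $\log\rho$ is locally absolutely continuous, with
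$$0\le(\log\rho)'(d)\le\sqrt{\frac8{7v}}\int_0^\infty x^{-1/2}e^{-x/(16B)}\,dx=\frac{\sqrt{128\pi/7}}d\le\frac8d .$$
By (a), $0\le\rho'(d)\le5d/v$ and $\rho(0+)=0$. Thus $\rho$ is nondecreasing and $(5d/v)$-Lipschitz on $(-\infty,d]$, which is the claim.

*(c)* Put $c=1/(8B)$. By (A.1) and (A.2),
$$\sum_{n\ge0}e^{\theta n}\mathbb P_p(T>n)\le\mu(d)\exp\Big(\sum_{n\ge1}\frac{(e^{\theta n}-1)e^{-cn}}n\Big)=\mu(d)\frac{1-e^{-c}}{1-e^{-(c-\theta)}}\le\frac{\mu(d)}{1-8B\theta}.$$
The left side times $e^\theta-1$ equals $\mathbb E_pe^{\theta T}-1$. Finally, $e^\theta-1\le\theta/(1-\theta)$ and $(1-\theta)(1-8B\theta)\ge1-9B\theta$. ∎

### A.2 Block means under deterioration

**Lemma A.1.** Let Assumption 2.2(b) hold. Suppose that after a stopping time $\xi$, strategy $j$ is played $m$ times, with mean outcome $\bar Z$. Let $j$, $m$, $x>0$ and $a\ge q$ be $\mathcal H_\xi$-measurable. Given $\mathcal H_\xi$, each of the following events has probability at most $e^{-mx^2/(2v)}$:

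(a) $\bar Z\ge\max\{q,V_{\xi+m}(j)+\lambda m\}+x$;

(b) $\bar Z\le a$ and $V_\xi(j)\ge a+x+\lambda m$.

*Proof.* (a) For $p\ge q$, the Bernoulli$(p)$ log-moment generating function has second derivative at most $v$ on $[0,\infty)$, since positive tilting raises the mean. Let $\pi_i=\max\{q,V_{\xi+i-1}(j)\}$. For $\theta\ge0$ it follows that
$$\mathbb E\big[e^{\theta(Z_{\xi+i}-\pi_i)}\mid\mathcal H_{\xi+i-1}\big]\le e^{\theta^2v/2}.$$
Chernoff's method bounds the probability of $\sum_{i\le m}(Z_{\xi+i}-\pi_i)\ge mx$ by $e^{-mx^2/(2v)}$. The event in (a) implies this one, because every $\pi_i$ is at most $\max\{q,V_{\xi+m}(j)+\lambda m\}$.

(b) If $V_\xi(j)\ge a+x+\lambda m$, all win probabilities in the block are at least $a+x$. The comparison and Chernoff's bound give the estimate $e^{-m\,\mathrm{kl}(a,a+x)}$, and
$$\mathrm{kl}(a,a+x)=\int_a^{a+x}\frac{u-a}{u(1-u)}\,du\ge\frac{x^2}{2v}.\qquad∎$$

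For $m=m(d)$ and $x=\eta d$, the bound in the lemma is at most $\varepsilon^{36}$.

### A.3 Proof of Theorem 3.2

Condition on the history at $\tau_0$ and count time from there. As in [1], consider the continuation that ignores $U$ and plays $j$ forever. It is independent of $U$, and it agrees with the rule until the rule stops. Let $p_t$ be the value of $j$ after $t$ games. Let $t_i$ be the starting time of excursion $i$, so that $t_1=0$, and $t_{i+1}=\infty$ if excursion $i$ never ends. The rule selects at a finite time $t_i$ exactly when $U\in(S_{i-1},S_i]$, apart from the null event $U=0$.

*Proof of (a).* Let $F_i=\{t_i<\infty,\ p_{t_i}<q\}$. On $F_i$, persistence keeps all later values at or below $q$. The comparison therefore gives $\mathbb P(t_{i+1}=\infty\mid\mathcal H_{t_i})\ge\gamma(\delta_i)$ on $F_i$. The probability of an incorrect selection is at most
$$\sum_i\mathbb E[\varepsilon\gamma(\delta_i);F_i]\le\varepsilon\sum_i\mathbb P(t_i<\infty,\ t_{i+1}=\infty)\le\varepsilon .\qquad∎$$

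*Proof of (b).* Write $m=m(d)$ and $B=B_d$, and let $y$ be the right side of (3.2). Let $n_0\le n$ be the least real number with $I_{d,\lambda}(n_0)=y$. Then $n_0\le d/\lambda$, and $n_0\le7By$ by (3.1). Put $n_1=(1-2\eta)n_0$. Since $3\lambda m\le\eta d$,
$$p_t\ge q+d-\lambda t\ge q+\eta d\qquad(0\le t\le n_1+m). \tag{A.3}$$
In particular, any selection by time $n_1$ is correct.

*Step 1: The tilts follow the margin.* Let $\bar Y_b$ be the mean of block $b$. At most $7By/m\le20+1/\varepsilon\le3/\varepsilon$ blocks end by time $n_1$. By Lemma A.1 and (A.3), outside an event of probability $6\varepsilon^{35}$ all of them satisfy
$$q+d-\lambda bm-\eta d<\bar Y_b<p_{bm}+\lambda m+\eta d. \tag{A.4}$$

Assume (A.4), let $t_i\le n_1$, and put $b=\lfloor t_i/m\rfloor$. If $b\ge1$ and $t_i\le t\le t_i+m$, then $p_t\ge p_{bm}-2\lambda m\ge\bar Y_b-2\eta d$. Together with (A.3), which also covers $b=0$, this gives
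$$p_t\ge q+\delta_i\qquad(t_i\le t\le t_i+m). \tag{A.5}$$
If $b\ge1$, the lower bound in (A.4) gives
$$\delta_i\ge d-\lambda t_i-3\eta d. \tag{A.6}$$

*Step 2: The excursions are short.* Call $i$ *active* if $t_i<\infty$ and $S_i<1$. This is known at time $t_i$, and $\sum_{i\text{ active}}\gamma(\delta_i)\le1/\varepsilon$. The number of active indices is bounded, because $\gamma(\delta_i)\ge\rho(\eta d)>0$. Define
$$T_i'=\min\big\{t_{i+1}-t_i,\ \inf\{t\ge0:p_{t_i+t}<q+\delta_i\}\big\}.$$
This variable is $\mathcal H_{t_{i+1}}$-measurable. By the comparison, given $\mathcal H_{t_i}$ it is stochastically at most $T_{\delta_i}$ under $\mathbb P_{q+\delta_i}$. So Lemma 3.1(c) applies to it.

First take $\theta=1/(18B_{\delta_i})$. Then $\theta m\ge4L$, and $2\theta\mu(\delta_i)\le\gamma(\delta_i)/4$ by Lemma 3.1(a). Markov's inequality for $e^{\theta T_i'}-1$ gives $\mathbb P(T_i'\ge m\mid\mathcal H_{t_i})\le\varepsilon^4\gamma(\delta_i)$. Outside an event of probability $\varepsilon^3$, therefore,
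$$T_i'<m\quad\text{for every active }i. \tag{A.7}$$

Next take $\theta=\eta\rho(\delta_i)$, for which $9B_{\delta_i}\theta\le6\eta$. Then
$$\mathbb E\big[e^{\eta\rho(\delta_i)T_i'}\mid\mathcal H_{t_i}\big]\le\exp\Big(\frac{\eta\gamma(\delta_i)}{1-6\eta}\Big).$$
Hence $\exp\big(\eta\sum_{i\text{ active}}[\rho(\delta_i)T_i'-\gamma(\delta_i)/(1-6\eta)]\big)$ has mean at most one. Outside an event of probability $\varepsilon^3$,
$$\sum_{i\text{ active}}\rho(\delta_i)T_i'\le\frac1{(1-6\eta)\varepsilon}+\frac{3L}\eta . \tag{A.8}$$

*Step 3: Conclusion.* Suppose that (A.4), (A.7) and (A.8) hold, and that nothing is selected by time $n_1$. Then every $i$ with $t_i\le n_1$ is active. By (A.5) and (A.7), it satisfies $t_{i+1}-t_i=T_i'<m$. The intervals $[t_i,t_{i+1})$ cover $[0,n_1]$, and (A.6) applies to each one that meets $[2m,n_1]$. By Lemma 3.1(a)–(b), $n_0\le7By$ and $m\le73BL/\eta^2$,
$$\begin{aligned}
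\sum_{i\text{ active}}\rho(\delta_i)T_i'&\ge\int_{[2m,n_1]}\rho(d-\lambda t-3\eta d)\,dt\\
&\ge y-\frac4{7B}(2m+2\eta n_0)-\frac{15\eta n_0}B\\
&\ge(1-113\eta)y-\frac{84L}{\eta^2}\ \ge\ \frac{1+64\eta}\varepsilon+\frac{93L}{\eta^2}.
\end{aligned}$$
This contradicts (A.8). The failure probability is thus at most $6\varepsilon^{35}+2\varepsilon^3\le\varepsilon/2$. ∎

### A.4 Proof of Theorem 4.1

The procedure verifies at most one candidate, so part (a) follows from Theorem 3.2(a).

For part (b), let $H=K_{\max}L+\log(K/w_{k(\Delta)})$, and let $y$ now denote the right side of (4.2). Fix $j^\star$ with $V_0(j^\star)\ge q+\Delta$.

*Step 1: Lengths of the cascades.* Let $s^\star$ be the first stage with $(1+16\eta)d_s\le\Delta$. We consider only stages $s\le s^\star$, all of which have $d_s\ge(1-17\eta)\Delta$. We claim that
$$m_{\rm sum}:=\sum_{s\le s^\star}m_s\le\frac{C_0B_\Delta L}{\eta^3},\qquad m_{\rm top}:=\max_{s\le s^\star}2^{R_s}m_s\le\frac{C_0B_\Delta H}{\eta^3}. \tag{A.9}$$
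The first bound is a geometric sum. For the second, put $u=d_s/\Delta\ge1/2$. Then $\ell_{k(d_s)}\le\log(1/w_{k(\Delta)})+1+|\log_2u|$, and minimality of $R_s$ gives
$$2^{R_s}m_s\le\frac{73B_\Delta}{\eta^2u^2}\Big(L+2\log\frac K\eta+2\ell_{k(d_s)}\Big).$$
The claim follows because $u^{-2}(1+|\log_2u|)\le8$.

By (3.1) and (4.2), $\Delta/\lambda\ge C\alpha^{-4}B_\Delta H$. For $C$ large enough, (A.9) then gives
$$\lambda(2K_{\max}m_{\rm sum}+3m_{\rm top})\le\eta\Delta/2\le\eta d_s\qquad(s\le s^\star). \tag{A.10}$$

*Step 2: Weak commitments are rare.* Suppose that $j$ passes level $R_s$ of stage $s$ and ends it with value below $q+d_s$. By (A.10), the event in Lemma A.1(a) occurs for that level with $x=\eta d_s$. Its probability is at most
$$\exp(-36\cdot2^{R_s}L)\le\varepsilon^{35}\,\frac\eta K\,e^{-\ell_{k(d_s)}}.$$
Each dyadic scale contains at most $1+(\log2)/\eta\le1/\eta$ stages. By (4.1), the total probability over all $j$ and $s\le s^\star$ is at most $3\varepsilon^{35}$.

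*Step 3: Late rejections are rare.* Fix $s\le s^\star$, $j$ and $1\le r\le R_s$. Let $a=(c_{s,r-1}+c_{s,r})/2$ and $x=\eta d_s(3/4)^r$. By (A.10),
$$c_{s,r-1}-a=a-c_{s,r}=x+\eta d_s2^{r-R_s}\ge x+\lambda2^rm_s .$$
Let $V$ be the value of $j$ at the end of level $r-1$. If $V\le a$, passing level $r-1$ implies the event in Lemma A.1(a) for that level. If $V>a$, failing level $r$ implies the event in Lemma A.1(b) for level $r$, with threshold $c_{s,r}$. Consequently
$$\mathbb P\{j\text{ is rejected at level }r\text{ of stage }s\}\le2\exp\Big(-\frac{2^{r-1}m_sx^2}{2v}\Big)\le2\varepsilon^{18(9/8)^r}\le2\varepsilon^{18+2r}. \tag{A.11}$$

Fix $G\subseteq[K]$ and consider the cascades of its members through stage $s^\star$. Those rejected at level $0$ use at most $|G|m_{\rm sum}$ games. A cascade rejected at level $r$ uses fewer than $2^{r+1}m_s$ games. So the expected number of games in the other rejected cascades is at most
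$$|G|m_{\rm sum}\sum_{r\ge1}2^{r+2}\varepsilon^{18+2r}\le\varepsilon^{18}|G|m_{\rm sum}.$$
By Markov's inequality, outside an event of probability $\varepsilon^{18}$, all these rejected cascades together use at most $2|G|m_{\rm sum}$ games. We apply this with $G=[K]$ and with $G=G(j^\star)$.

*Step 4: The search ends in time.* Suppose that the bound for $G(j^\star)$ holds and that the cascade of $j^\star$ at stage $s^\star$ is reached. By (A.10), the value of $j^\star$ at its start is at least
$$q+\Delta-2\lambda K_{\max}m_{\rm sum}\ge q+(1+15\eta)d_{s^\star}.$$
Summing the threshold increments gives $c_{s,0}\le q+(1+12\eta)d_s$. By Lemma A.1(b), the probability that this cascade starts at such a value and fails level $0$ is at most $\varepsilon^{36}$. By (A.11), the probability that it is rejected at a later level is at most $\varepsilon^{18}$.

Combining Steps 2–4, with probability at least $1-\varepsilon/2$ the procedure commits to some $j$, at a stage $s\le s^\star$ and a time $\tau_0$, with
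$$\tau_0\le2Km_{\rm sum}+2m_{\rm top},\qquad V_{\tau_0}(j)\ge q+d_s. \tag{A.12}$$
This event is determined by the history at $\tau_0$.

*Step 5: Verification.* Let $n^*$ be the least number with $I_{\Delta,\lambda}(n^*)=y$. Then $n^*\le7B_\Delta y$ and $n^*\le N-C\alpha^{-4}B_\Delta KL$. On (A.12), for $C$ large enough, $N-\tau_0\ge n^*-2m_{\rm top}$. By Lemma 3.1(a)–(b),
$$\begin{aligned}
I_{d_s,\lambda}(N-\tau_0)&\ge I_{(1-17\eta)\Delta,\lambda}(n^*-2m_{\rm top})\\
&\ge y-\frac{85\eta n^*+2m_{\rm top}}{B_\Delta}\ \ge\ (1-595\eta)y-\frac{2C_0H}{\eta^3}.
\end{aligned}$$
Since $\eta=10^{-4}\alpha$, we have $(1-595\eta)(1+\alpha)\ge1+200\eta$. As $H\ge L$, the last display implies (3.2) with $n=N-\tau_0$ once $C$ is large enough. Also $3\lambda m_s\le\eta d_s$ by (A.10). Theorem 3.2(b) now gives a correct selection by game $N$ with conditional probability at least $1-\varepsilon/2$. ∎

### A.5 Proofs of Corollary 4.2 and Proposition 4.5

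Take $\alpha=1$ and write $k=k(\Delta)$. By (3.1) and $K_{\max}L+\log K\le2KL$, condition (4.2) holds if
$$\frac N{B_\Delta}\ge C_1\Big(KL+\frac1\varepsilon+\log\frac1{w_k}\Big),\qquad \frac\Delta{\lambda B_\Delta}\ge C_1\Big(K_{\max}L+\frac1\varepsilon+\log\frac K{w_k}\Big). \tag{A.13}$$

The weights in Corollary 4.2 sum to at most $\pi^2/24+1/3<1$. We have $b_k\le B_\Delta<4b_k$, and hence $\log B_\Delta\ge k+4$. When $N\ge B_\Delta$, the two parts of $w_k$ therefore give
$$\log(1/w_k)\le\min\{3\log\log B_\Delta,\ \log(16N/B_\Delta)\}.$$
Use the first bound in the second condition of (A.13), and the second bound in the first condition. Since $C_1\log(16u)\le u/2$ for all large $u$, (1.2) implies (A.13). This proves the corollary.

For Proposition 4.5, add each private Bernoulli draw to $\mathcal H_n$ when it is made. The draw for game $n$ is binary and has conditional mean $V_{n-1}(A_n)$ given $\mathcal H_{n-1}$. The proofs above use nothing else about the outcomes. ∎

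## Appendix B. Proofs of the lower bounds

In every environment below, the value of each strategy depends only on its own past outcomes and never increases. Such an environment lies in $\mathcal E_q$. Moreover, the outcome sequences of the $K$ strategies can be generated in advance, independently of one another and of the seed.

### B.1 The cost of verification

**Lemma B.1.** Let $0<d_1,\dots,d_n\le d\le\bar\Delta$, $M_t=\prod_{i\le t}g_{d_i}(Y_i)$ and $M_t^*=\max_{0\le i\le t}M_i$. If the $Y_i$ are independent with means $q+d_i$, then
$$\mathbb E\sum_{t=1}^n\Big[1-\frac{M^*_{t-1}}{M_t}\Big]_+=\mathbb E_qM_n^*-1\le n\rho(d)+11 .$$

*Proof.* The $t$th term is $(M_t^*-M_{t-1}^*)/M_t$, so the equality is a change of measure.

The maximum $M_n^*$ is convex in each factor $1+d_i(Y_i-q)/v$. Thus $\mathbb E_qM_n^*$ is convex in $d_i$, and by Jensen's inequality it is smallest at $d_i=0$. It is therefore nondecreasing in $d_i\ge0$, and we may assume that every $d_i$ equals $d$.

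The nonzero terms now occur at the ends of independent, identically distributed excursions. An excursion with overshoot $\chi$ contributes $1-e^{-\chi}$, which has mean $\gamma(d)$ and is independent of its starting time. Lorden's renewal inequality [14] bounds the expected number of excursions that start in $[0,n]$ by $n/\mu(d)+\mathbb E_{q+d}T_d^2/\mu(d)^2$. Comparing the terms of order $\theta^2$ in Lemma 3.1(c) gives $\mathbb E_{q+d}T_d^2\le18B_d\mu(d)$. The expected sum is thus at most $n\rho(d)+18B_d\rho(d)\le n\rho(d)+11$. ∎

*Proof of Theorem 4.3(a).* Write $I=I_{\Delta,\lambda}(N)$, $B=B_\Delta$ and $h=\lfloor\min\{N,\Delta/\lambda\}\rfloor$. We may assume $I\le1/\varepsilon$. Then $h\le7B/\varepsilon$ by (3.1).

*Step 1: Environments.* Give every strategy except the first the value zero, and let $Y_1,Y_2,\dots$ be the outcomes of the first. Let $r_t=r_t(Y_1,\dots,Y_t)$ be the probability, over the seed, that the procedure selects strategy 1 by game $N$ after playing it exactly $t$ times. These functions do not depend on the law of the $Y_i$, and $\sum_tr_t\le1$ on every path.

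Let $\mathbb Q$ be the law under which strategy 1 has value $[q+\Delta-\lambda t]_+$ after $t$ of its plays. This environment lies in $\mathcal E_q(\Delta,\lambda,\mathcal G)$, so success requires
$$\sum_{t=0}^h\mathbb E_{\mathbb Q}\,r_t\ge1-\varepsilon. \tag{B.1}$$
For $t\le h$, the likelihood ratio of $\mathbb Q$ to $\mathbb P_q$ is $M_t=\prod_{i\le t}g_{\Delta-\lambda(i-1)}(Y_i)$.

Let $\sigma\in\{0,\dots,h,\infty\}$ be a stopping time of $(Y_t)$. Consider the environment that follows $\mathbb Q$ but sets the value to $q-\zeta$ once strategy 1 has been played $\sigma$ times. Every selection with $t\ge\sigma$ is then incorrect. Applying validity and letting $\zeta\downarrow0$ in a finite sum, we obtain
$$\sum_{t=0}^h\mathbb E_q[r_tM_\sigma;\ \sigma\le t]\le\varepsilon. \tag{B.2}$$

*Step 2: A drop at a random record.* With $M^*_{-1}=0$ and $D_{-1}=0$, define
$$D_t=\sum_{i=0}^t\frac{M_i^*-M_{i-1}^*}{M_i},\qquad \sigma_u=\inf\{0\le t\le h:D_t\ge u\}\quad(u>0).$$
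We have $\sigma_u=i$ exactly when $u\in(D_{i-1},D_i]$. For $a>0$, on the event $\{D_t\le a\}$,
$$\int_0^aM_{\sigma_u}\mathbf 1\{\sigma_u\le t\}\,du=\sum_{i=0}^tM_i(D_i-D_{i-1})=M_t^*\ge M_t .$$
Integrating (B.2) with $\sigma=\sigma_u$ over $u\in(0,a]$ gives $\sum_{t\le h}\mathbb E_{\mathbb Q}[r_t;D_t\le a]\le a\varepsilon$. With (B.1) and $\sum_tr_t\le1$, this yields
$$1-\varepsilon\le a\varepsilon+\mathbb Q(D_h>a). \tag{B.3}$$

*Step 3: The mean of $D_h$.* We have $D_h=1+\sum_{t=1}^h[1-M^*_{t-1}/M_t]_+$. Cut $\{1,\dots,h\}$ into blocks of length $m=\lceil B/\sqrt\varepsilon\rceil$, the last possibly shorter. There are at most $7/\sqrt\varepsilon+1$ blocks. In the block that begins after time $bm$, restricting the running maximum to times from $bm$ on can only increase each term. By Lemma B.1, this block contributes at most $m\rho(\Delta-\lambda bm)+11$ to the mean. Since $\rho$ is nondecreasing,
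$$\mathbb E_{\mathbb Q}D_h\le1+m\rho(\Delta)+I+11\Big(\frac7{\sqrt\varepsilon}+1\Big)\le I+\frac{82}{\sqrt\varepsilon}.$$

*Step 4: The variance of $D_h$.* Fix $1\le i\le h$. Put $z=\log(M_{i-1}^*/M_i)$, $u_{i-1}=-\infty$, and $u_t=\max_{i\le k\le t}\log(M_k/M_i)$ for $t\ge i$. Then
$$D_h-D_{i-1}=\sum_{t=i}^h\psi\big(u_t-\max\{z,u_{t-1}\}\big),\qquad\psi(x)=[1-e^{-x}]_+ .$$
As a function of $z$, the $t$th term is 1-Lipschitz and varies only on $(u_{t-1},u_t)$. These intervals are disjoint, so the whole sum is 1-Lipschitz in $z$.

Flipping $Y_i$ leaves $D_{i-1}$ and every $u_t$ unchanged. It changes $z$ by at most
$$\log\frac{g_\Delta(1)}{g_\Delta(0)}=\int_q^{q+\Delta}\frac{du}{u(1-u)}\le\frac{8\Delta}{7v}.$$
The Efron–Stein inequality [15, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its expected variances in one coordinate at a time. Each $Y_i$ has variance at most $v$, so
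$$\mathrm{Var}_{\mathbb Q}(D_h)\le hv\Big(\frac{8\Delta}{7v}\Big)^2=\frac{64h}{49B}\le\frac{10}\varepsilon .$$

Finally, take $a=I+82/\sqrt\varepsilon+\varepsilon^{-2/3}$ in (B.3). Chebyshev's inequality gives
$$1-\varepsilon\le\varepsilon I+82\sqrt\varepsilon+11\varepsilon^{1/3},$$
and hence $\varepsilon I\ge1-100\,\varepsilon^{1/3}$. ∎

### B.2 The cost of the search

*Proof of Theorem 4.3(b).* Write $B_i=B_{\Delta_i}$ and $x_i=\min\{N_i,\Delta_i/\lambda_i\}/B_i$. Let $E$ be the event that a selection is made. On $E$, let $X$ be the number of times the selected strategy was played.

*Step 1: Environments.* Let $\mathbb Q_0$ be the law when all values equal $q$. If all values equal $q-\zeta$ instead, validity bounds the probability of selecting within $n$ games by $\varepsilon$. Letting $\zeta\downarrow0$ and then $n\to\infty$ gives $\mathbb Q_0(E)\le\varepsilon$.

Next let strategy $j$ have value $\max\{q+\Delta_i-\lambda_it,\ q-\zeta\}$ after $t$ of its plays, and let all others have value $q-\zeta$. This environment lies in $\mathcal E_q(\Delta_i,\lambda_i,\mathcal G)$. For $\zeta>0$, success in it implies the event
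$$F_{ij}=\{\tau\le N_i,\ \hat J=j,\ X\le x_iB_i\}.$$
Let $\mathbb Q_{ij}$ be the law at $\zeta=0$. By continuity in $\zeta$, $\mathbb Q_{ij}(F_{ij})\ge1-\varepsilon$.

*Step 2: Change of measure.* Suppose that an event $F$ depends only on the seed, the outcomes of strategies other than $j$, and the first $\lfloor xB_i\rfloor$ outcomes of $j$. By Lemma 3.1(a), the divergence of $\mathbb Q_{ij}$ from $\mathbb Q_0$ on these variables is at most $4x/7$. Data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ give
$$\mathbb Q_{ij}(F)\log\frac1{\mathbb Q_0(F)}\le\frac{4x}7+\log2. \tag{B.4}$$

Apply this with $x=1$ to $F_{ij}\cap\{X\le B_i\}$, whose $\mathbb Q_0$-probability is at most $1/16$. Its $\mathbb Q_{ij}$-probability is then below $0.46$. So $E_{ij}=F_{ij}\cap\{X>B_i\}$ satisfies $\mathbb Q_{ij}(E_{ij})\ge0.4$, and in particular $x_i>1$. Applying (B.4) to $E_{ij}$ with $x=x_i$ now gives $\mathbb Q_0(E_{ij})\ge e^{-4x_i}$.

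*Step 3: Summation.* On $E_{ij}$ we have $\hat J=j$, $B_i<X$ and $1/x_i\le B_i/X$. Since $B_{i+1}\ge4B_i$, on $E$,
$$\sum_{i,j}\frac{\mathbf 1_{E_{ij}}}{x_i}\le\sum_{i:\,B_i<X}\frac{B_i}X\le\frac43 .$$
The left side vanishes outside $E$. Taking $\mathbb Q_0$-expectations gives $K\sum_ie^{-4x_i}/x_i\le4\varepsilon/3$. The claim follows from $1/x\ge e^{1-x}$. ∎

### B.3 Proof of Corollary 4.4

*(a)* If $N^\star<\infty$, then (2.1) and (4.3) give $\Xi\le(32+5)\Delta/\lambda$. The upper bound on $N^\star$ is (A.13) with $w_{k(\Delta)}=1$, and the lower bound is (2.1).

*(b)* The first claim follows from Theorem 4.3(a). For the second, take $w_{k(\Delta)}=1$, and let $\alpha\to0$ slowly enough that the right side of (4.2) is $(1+o(1))/\varepsilon$. This is eventually below $I_\infty$, so (4.2) holds for some finite $N$.

*(c)* Take $w_{k(\Delta)}=1$ and $\alpha=(\varepsilon KL)^{1/5}$. For fixed $K,q,\Delta$, one may instead take the parameters in the statement. In both cases $\alpha^{-4}KL=o(1/\varepsilon)$, and the right side of (4.2) is $(1+o(1))/\varepsilon$.

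Let $N$ be the least integer satisfying (4.2). Since $I_{\Delta,\lambda}$ is $(1/B_\Delta)$-Lipschitz, $\varepsilon I_{\Delta,\lambda}(N)\to1$. As $N^\star\le N$, Theorem 4.3(a) shows that also $\varepsilon I_{\Delta,\lambda}(N^\star)\to1$. This is (1.4).

It remains to invert $I_{\Delta,\lambda}$. Suppose $\lambda>0$. Because $\liminf\varepsilon I_\infty>1$, there is a fixed $c\in(0,1)$ such that eventually $I_\infty-I_{\Delta,\lambda}(t)\ge cI_\infty$ for all $0\le t\le N$. Multiplying by $\lambda$, we get
$$\Delta\,\rho(\Delta-\lambda t)\ge\int_0^{\Delta-\lambda t}\rho\ \ge\ c\int_0^\Delta\rho\ \ge\ \frac{c\Delta}{7B_\Delta}.$$
So $I_{\Delta,\lambda}$ has slope at least $c/(7B_\Delta)$ on $[0,N]$. For $\lambda=0$ the same holds by Lemma 3.1(a). Since $n_\varepsilon\le N$, both $N$ and $N^\star$ differ from $n_\varepsilon$ by $o(B_\Delta/\varepsilon)$. Finally, $n_\varepsilon\ge B_\Delta/\varepsilon$ by (3.1), so both equal $(1+o(1))n_\varepsilon$. ∎
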